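# When Are Replacement Thresholds Monotone in a Partially Observed Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average-cost replacement of a periodically inspected component whose degradation rate is set by a hidden Markov environment with $\ell$ states and rates $r_1<\dots<r_\ell$. Replacements are instantaneous, costs are fixed, and the failure penalty is at least the inspection cost. Flory, Kharoufeh and Abdul-Malak stated a threshold theorem in the belief state for two-state environments with ordered switching rates. We extend it to any number of states. For a stochastically monotone environment, the optimal replacement region is increasing jointly in the degradation level and the belief (in the usual stochastic order) if $\ell=2$, if $r_\ell\le 2r_1$, or if an explicit long-life condition holds. In the last two cases a one-period look-ahead rule is optimal. In the first, the switching rates are arbitrary and the threshold satisfies a sharp Lipschitz bound. For every $\ell\ge3$ and every ratio $r_\ell/r_1>2$, we construct a birth–death environment in which monotonicity fails. This determines exactly which pairs $(\ell,r_\ell/r_1)$ guarantee a monotone optimal policy in stochastically monotone environments.

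## 1 Introduction

The wear on a wind turbine bearing can be measured at an inspection, but the operating conditions that cause it often cannot. The operator must infer those conditions from the wear itself and then decide whether to replace the part. One expects that more wear, or stronger evidence of harsh conditions, should only favor replacement. When this is true, a single monotone boundary describes the optimal policy, which makes it easier to compute and to explain.

Much is known when the environment is observed. Ulukus et al. [16] obtained environment-dependent degradation thresholds for Markov-modulated wear. Abdul-Malak and Kharoufeh [1] considered several systems in a shared environment and gave conditions under which monotone policies are optimal for a single system. For partially observable Markov decision process (POMDP) models, the standard approach uses total positivity to show that Bayesian updating preserves the likelihood ratio order; see Lovejoy [11] and Krishnamurthy [10]. Related maintenance results are due to Ohnishi et al. [13], van Oosterom et al. [14] and, recently, Zhang et al. [17]. Avrachenkov et al. [3] obtained monotone thresholds from stochastic monotonicity in a model where nothing is observed between restarts.

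The closest work is that of Flory et al. [5], whose fixed-cost model we adopt. Their Theorem 3 gives a degradation threshold for each belief. Their Theorem 4 states that there is also a belief threshold for each degradation level, provided that there are two states and the rate $\alpha$ of entering the harsher one exceeds the rate $\beta$ of leaving it. For more states they give a numerical counterexample, whose generator is not stochastically monotone. The likelihood ratio approach does not apply to this model. Even with two states, updating on an increment that reveals a change of state *reverses* the order of the priors (see (12) below).

In this paper, we assume that the failure penalty is at least the inspection cost, a condition that is needed even for the degradation threshold. We obtain three results.

1. For any irreducible generator, the optimal degradation threshold lies within $(r_\ell-2r_1)^+\delta$ of the one-period look-ahead threshold, where $\delta$ is the inspection interval. The two coincide if $r_\ell\le2r_1$ or if an explicit long-life condition holds.
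2. For two states and all $\alpha,\beta>0$, the threshold is monotone in the belief and Lipschitz continuous, with a sharp constant.
3. Among stochastically monotone environments with given $\ell$ and $r_\ell/r_1$, the optimal policy is always monotone in the usual stochastic order **if and only if $\ell=2$ or $r_\ell/r_1\le2$**.

The same classification holds for the likelihood ratio order, except that we leave open the case $\ell=3$, $r_3>2r_1$. We do not treat downtime costs. Our proofs do not use the theorems of [5]. In particular, the argument for Theorem 4 there rests on the monotonicity of a lower bound for the cost of waiting, which does not by itself determine the optimal action.

Section 2 sets out the model, and Section 3 presents the results. Section 4 applies them to a wind turbine bearing. The two longer proofs appear in the appendices.

## 2 Problem Formulation

The environment $Z$ is an irreducible continuous-time Markov chain on $\{1,\dots,\ell\}$, $\ell\ge2$, with generator $Q=[q_{ij}]$ and stationary distribution $\pi_s$. The degradation rates are $0<r_1<\dots<r_\ell$, and the wear accrued by time $t$ is
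$$Y(t)=\int_0^t r_{Z(u)}\,du .$$
A component at level $x<\xi$ fails at time $T_x=\inf\{t:x+Y(t)\ge\xi\}$. It is convenient to allow negative $x$. We write $\Pi$ for the simplex of beliefs, $e_i$ for its vertices, and $\mathbb E_\pi$ for expectation when $Z(0)\sim\pi$.

Inspections occur every $\delta$ time units, cost $c_0>0$, and reveal only the degradation level. After an inspection the component may be replaced at cost $c_1>0$. A failure forces an immediate replacement at cost $c_1+c_2$, with $c_2>0$. Every new component starts in state $(0,\pi_s)$.

Let $U=Y(\delta)$, and let $\pi^U$ be the conditional law of $Z(\delta)$ given $U$. This is the definition of the updated belief in [5]. We evaluate it by Bayes' rule, whereas the expansion displayed there weights the initial states by their prior probabilities. With $\gamma$ the optimal average cost, the optimality equations are $V=\min\{V_0,V_1\}$, where
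$$V_1=c_0+c_1+V(0,\pi_s),$$
$$V_0(x,\pi)=c_0+\mathbb E_\pi\big[(c_1+c_2+V(0,\pi_s))\,\mathbb I(T_x\le\delta)+V(x+U,\pi^U)\,\mathbb I(T_x>\delta)-\gamma\,(T_x\wedge\delta)\big].$$

We work with the advantage of waiting, $C=V_1-V_0$. Define
$$\psi(t)=\begin{cases}\gamma t-c_2,&t\le\delta,\\ \gamma\delta-c_0,&t>\delta,\end{cases}\qquad g(x,\pi)=\mathbb E_\pi\psi(T_x).$$
Put $C^+=\max\{C,0\}$ for $x<\xi$ and $C^+=0$ for $x\ge\xi$. Substituting $V=V_1-C^+$ turns the optimality equations into
$$C(x,\pi)=g(x,\pi)+\mathbb E_\pi\,C^+(x+U,\pi^U),\tag{1}$$
$$C(0,\pi_s)=c_0+c_1.\tag{2}$$
The preventive replacement region is $D=\{(x,\pi):x<\xi,\ C(x,\pi)\le0\}$.

## 3 Replacement with Fixed Costs

### 3.1 Structural Results

The first lemma is the usual reduction of average-cost replacement to optimal stopping (cf. [2, 12]). Let $n_\xi=\lceil \xi/(r_\ell\delta)\rceil-1$, the number of periods that a new component is certain to survive.

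**Lemma 1.** *Equations (1)–(2) have a unique solution $(\gamma,C)$. The function $C$ is convex in $\pi$, and*
$$\gamma\delta>c_0,\qquad n_\xi(\gamma\delta-c_0)\le c_0+c_1.\tag{3}$$
*Conversely, fix $Q$, the rates, $\delta$, $c_0$, $c_2$ and any $\gamma>c_0/\delta$. For all large $\xi$, there is a $c_1>c_0$ for which $\gamma$ is the optimal average cost.*

*Proof.* Since $U\ge r_1\delta$, equation (1) is a finite recursion for each $\gamma$. Backward induction gives
$$C(x,\pi)=\max_{\sigma\ge1}\mathbb E_\pi\big[\gamma(T_x\wedge\sigma\delta)-c_0N_\sigma-c_2\,\mathbb I(T_x\le\sigma\delta)\big].\tag{4}$$
Here $\sigma$ ranges over stopping rules based on $Y(\delta),Y(2\delta),\dots$, and $N_\sigma=\#\{1\le n\le\sigma:n\delta<T_x\}$. Each expectation is linear in $\pi$, so $C$ is convex.

For $x=0$, the cycle length $T_0\wedge\sigma\delta$ lies between two positive constants. Hence $C(0,\pi_s)$ is continuous, strictly increasing and unbounded in $\gamma$. The length is also at most $(N_\sigma+1)\delta$, so $C(0,\pi_s)\le c_0$ when $\gamma\delta\le c_0$. Thus (2) has a unique root, and it exceeds $c_0/\delta$. By (4), the root is the least ratio of expected cycle cost to expected cycle length.

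If $n_\xi\ge1$, the rule $\sigma=n_\xi$ gives $C(0,\pi_s)\ge n_\xi(\gamma\delta-c_0)$. This proves (3). It also proves the converse, with $c_1=C(0,\pi_s)-c_0$. $\square$

For fixed $\gamma$, the solution of (1) depends on $x$ only through $\xi-x$ and does not involve $c_1$. In examples we may therefore prescribe any $\gamma>c_0/\delta$.

Except in Remark 1, we assume from now on that
$$c_2\ge c_0.\tag{5}$$
Then $\psi$ is nondecreasing and left-continuous, and $\psi(t)\le0$ exactly when $t\le t_0\equiv\delta\wedge(c_2/\gamma)$.

**Lemma 2.** *The functions $g$ and $C$ are nonincreasing and right-continuous in $x$. The thresholds*
$$\hat x_\pi=\min\{x:g(x,\pi)\le0\},\qquad x_\pi=\min\{x:C(x,\pi)\le0\}$$
*exist and satisfy $\xi-r_\ell t_0\le\hat x_\pi\le x_\pi\le\xi-r_1t_0$.*

*Proof.* On every path, $T_x$ is continuous and decreasing in $x$. This gives the first assertion for $g$, and induction in (1) gives it for $C$. Moreover, $(\xi-x)/r_\ell\le T_x\le(\xi-x)/r_1$. Hence $C\ge g>0$ for $x<\xi-r_\ell t_0$, and $C=g\le0$ for $x\ge\xi-r_1t_0$. Finally, $C\ge g$ implies $\hat x_\pi\le x_\pi$. $\square$

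**Remark 1.** If $c_2<c_0$, a degradation threshold need not exist. Take $\delta=1$, $\gamma>c_0$, rates $(1,L)$ with $L>\gamma/c_2$, and $\pi=(1-p,p)$ with
$$(1-p)(\gamma-c_0)<p(c_2-\gamma/L)<(1-p)(\gamma-c_2).$$
For small $\epsilon>0$, we have $C=g$ at both $x=\xi-1-\epsilon$ and $x=\xi-1$. As the switching rates tend to zero, the two values tend to
$$(1-p)(\gamma-c_0)-p\big(c_2-\gamma(1+\epsilon)/L\big)<0\quad\text{and}\quad(1-p)(\gamma-c_2)-p(c_2-\gamma/L)>0 .$$
Replacement is then optimal at the lower level but not at the higher one. Thus (5) is also needed in Theorem 3 of [5].

The next lemma is a version of the monotone case of optimal stopping [4]. Let $\bar x=\max_i\hat x_{e_i}$.

**Lemma 3.** *If $x\ge\bar x-r_1\delta$, then $C(x,\pi)=g(x,\pi)$ for all $\pi$.*

*Proof.* By linearity, $g(x,\pi)\le0$ for all $\pi$ when $x\ge\bar x$. Induction in (1) shows that $C^+=0$ at these levels. If $x\ge\bar x-r_1\delta$, then $x+U\ge\bar x$, so the last term of (1) vanishes. $\square$

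### 3.2 Optimal Policy for Fixed $\pi$

We now locate the degradation threshold. Let
$$h=\min_i\mathbb P_i\big(Y(\delta)\ge(r_\ell-r_1)\delta\big),$$
which is positive by irreducibility. Consider the conditions
$$\text{(A)}\quad r_\ell\le2r_1,\qquad\qquad\text{(B)}\quad (c_2-c_0)\,h\,n_\xi\ge c_0+c_1.$$
We call (B) the long-life condition. If $c_2>c_0$, it holds for all sufficiently large $\xi$.

**Theorem 1.** *Assume (5). For every irreducible $Q$ and every $\pi$, preventive replacement is optimal exactly when $x\ge x_\pi$, and*
$$0\le x_\pi-\hat x_\pi\le(r_\ell-2r_1)^+\delta.$$
*If (A) or (B) holds, then $x_\pi=\hat x_\pi$ for all $\pi$. Equivalently,*
$$D=\Big\{(x,\pi):\sum_i\pi^{(i)}g(x,e_i)\le0\Big\}.\tag{6}$$

*Proof.* Lemmas 2 and 3 give $\hat x_\pi\le x_\pi\le\hat x_\pi\vee(\bar x-r_1\delta)$. By Lemma 2,
$$\bar x-r_1\delta\le\xi-2r_1t_0\le\hat x_\pi+(r_\ell-2r_1)t_0.$$
This proves the bound, and it proves (6) under (A).

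Under (B), put $x^*=\xi-(r_\ell-r_1)\delta$. By (3),
$$g(x^*,e_i)\le\gamma\delta-c_0-(c_2-c_0)h\le0\quad\text{for every } i.$$
Hence $\bar x\le x^*$, and $\bar x-r_1\delta\le\xi-r_\ell\delta\le\hat x_\pi$. $\square$

### 3.3 Optimal Policy for Fixed $x$

We turn to the dependence on the belief. For two states, neither (A) nor (B) is required. Write $x_p$ for the threshold at the belief $(1-p,p)$.

**Theorem 2.** *Assume (5), and let $\ell=2$, $q_{12}=\alpha>0$ and $q_{21}=\beta>0$. For $0\le p\le p'\le1$,*
$$0\le x_p-x_{p'}\le(r_2-r_1)\int_p^{p'}\frac{dv}{\alpha(1-v)+\beta v}.\tag{7}$$
*For each $\alpha$ and $\beta$, the upper bound fails in some instance if it is multiplied by any constant less than one.*

*Proof.* See Appendix A. $\square$

For general $\ell$, write $\pi\preceq_{\rm st}\pi'$ if $\sum_{i\ge k}\pi^{(i)}\le\sum_{i\ge k}\pi'^{(i)}$ for all $k$. Write $\pi\preceq_{\rm lr}\pi'$ if $\pi^{(i)}\pi'^{(j)}\ge\pi^{(j)}\pi'^{(i)}$ for all $i\le j$. The second relation implies the first.

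**Definition 1.** *The region $D$ is increasing if $(x,\pi)\in D$, $x\le x'<\xi$ and $\pi\preceq_{\rm st}\pi'$ imply $(x',\pi')\in D$. Equivalently, $\pi\preceq_{\rm st}\pi'$ implies $x_{\pi'}\le x_\pi$.*

**Definition 2** (Keilson and Kester [9])**.** *The generator $Q$ is stochastically monotone if*
$$\sum_{j\ge k}q_{ij}\le\sum_{j\ge k}q_{i+1,j}\quad\text{for all } i<\ell \text{ and } k\ne i+1.\tag{8}$$

Every birth–death generator, and hence every two-state generator, satisfies (8). Our main result is the following.

**Theorem 3.** *Consider instances that satisfy (5).*

*(a) If $Q$ is stochastically monotone, then $D$ is increasing whenever $\ell=2$, (A) holds, or (B) holds.*

*(b) For every $\ell\ge3$ and $L>2$, there is an instance with a birth–death generator and $r_\ell/r_1=L$ in which $x_\pi<x_{\pi'}$ for some $\pi\preceq_{\rm st}\pi'$. If $\ell\ge4$, the beliefs can be chosen with $\pi\preceq_{\rm lr}\pi'$.*

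*(c) If $Q$ is not stochastically monotone, there is an instance with generator $Q$ that satisfies (A) and in which $D$ is not increasing.*

*In particular, for given $\ell\ge2$ and $L>1$, the region $D$ is increasing in every stochastically monotone instance with $\ell$ states and $r_\ell/r_1=L$ if and only if $\ell=2$ or $L\le2$.*

*Proof.* (a) The case $\ell=2$ follows from Theorem 2. Otherwise, take $\lambda\ge2\max_i|q_{ii}|$. By (8), the rows of $I+Q/\lambda$ are stochastically increasing. Drive two copies of $Z$ by the same rate-$\lambda$ Poisson clock and the same uniform variables. If the initial laws satisfy $\pi\preceq_{\rm st}\pi'$, the copies can be started in order and remain ordered at all times. The second component then fails no later than the first. Since $\psi$ is nondecreasing, $g(x,\pi')\le g(x,\pi)$. Now apply Theorem 1.

(b) See Appendix B.

(c) Suppose (8) fails for the pair $(i,k)$. Let $H_j$ be the probability that $Z$, started at $j$, spends more than half of $[0,\delta]$ in $\{k,\dots,\ell\}$. Counting paths with at most one jump gives
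$$H_j=\mathbb I(j\ge k)+\frac\delta2\sum_{m\ge k}q_{jm}+O(\delta^2).$$
Since $k\ne i+1$, we can fix a small $\delta$ with $H_i>H_{i+1}$. Choose $c_2>c_0$ and $\gamma$ such that
$$H_{i+1}<\frac{\gamma\delta-c_0}{c_2-c_0}<H_i.$$
Set $r_j=1+\eta\,\mathbb I(j\ge k)+\eta^2j$ and $x=\xi-\delta-\eta\delta/2$. The occupation time has no atom at $\delta/2$, so as $\eta\downarrow0$,
$$g(x,e_j)\to\gamma\delta-c_0-(c_2-c_0)H_j.$$
For small $\eta$, condition (A) holds. Then (6) gives $(x,e_i)\in D$ and $(x,e_{i+1})\notin D$. $\square$

The proof of (a) also limits the size of any violation. Under (5), for every stochastically monotone $Q$ and all $\pi\preceq_{\rm st}\pi'$,
$$x_{\pi'}\le x_\pi+(r_\ell-2r_1)^+\delta .$$

## 4 Numerical Example

The shaft bearing in Example 2 of [5] has $\alpha=0.0089$, $\beta=0.0304$, rates $(758,\ 2258.5)$, $\delta=300$, $\xi=10^7$ and $(c_0,c_1,c_2)=(1,100,200)$. Since $\alpha<\beta$, it lies outside the hypothesis of Theorem 4 of that paper. Theorem 2 shows that its threshold is nonincreasing in $p$, and that the total variation of the threshold is at most
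$$(r_2-r_1)\frac{\ln(\beta/\alpha)}{\beta-\alpha}\approx8.6\times10^4$$
load cycles. This is less than $1\%$ of $\xi$.

Condition (A) fails, because $r_2/r_1\approx2.98$. However, $n_\xi=14$, and formula (10) below gives $h\approx0.056$. Thus $(c_2-c_0)hn_\xi\approx155>101$, so (B) holds. The linear rule (6) is therefore exactly optimal, and the belief space need not be discretized.

## Appendix A: Proof of Theorem 2

Identify a belief with the probability $p$ of state 2, and put
$$d=r_2-r_1,\qquad\kappa(p)=\alpha(1-p)+\beta p,\qquad\phi(p)=\int_0^p\frac{dv}{\kappa(v)}.$$
We use an order in which additional wear can compensate for a milder belief:
$$(x,p)\preceq(x',p')\iff x\le x'\ \text{ and }\ x+d\,\phi(p)\le x'+d\,\phi(p').$$
We shall show that $C$ is $\preceq$-nonincreasing on $\{x\ge\xi-r_2\delta\}$. Monotone couplings on ordered spaces are classical [7], and coordinates that combine the observation with the posterior are used in diffusion problems (e.g., [6]).

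Fix $t>0$, and let $S(t)$ be the time spent in state 2 during $[0,t]$, so that $Y(t)=r_1t+dS(t)$. For $s\in[0,t]$, let $N$ and $M$ be independent Poisson variables with means $\beta s$ and $\alpha(t-s)$. Define
$$A_k=\mathbb P(N-M=k),\qquad B_k=(1-p)A_{k-1}+pA_k.$$
Both sequences are log-concave in $k$, because a convolution of log-concave distributions on the integers is log-concave [8]. Direct differentiation gives
$$\partial_sA_k=\beta(A_{k-1}-A_k)+\alpha(A_k-A_{k+1}),\tag{9}$$
and the same identity holds for $B_k$.

The law of $(S(t),Z(t))$ is classical [15] and follows by summing over the number of sojourns. It has an atom $(1-p)e^{-\alpha t}$ at $(0,1)$ and an atom $pe^{-\beta t}$ at $(t,2)$. On $0<s<t$, its density is $\beta B_0$ for $Z(t)=1$ and $\alpha B_1$ for $Z(t)=2$. Thus, for $s<t$,
$$\mathbb P_p(S(t)\le s)=F(s,p)\equiv(1-p)A_0+\sum_{k\ge1}A_k.\tag{10}$$
Here $\partial_pF=-A_0$ and $\partial_sF=w$, where
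$$w=\beta B_0+\alpha B_1=\kappa(p)A_0+R,\qquad R=\beta(1-p)A_{-1}+\alpha pA_1\ge0.\tag{11}$$
For $0<s<t$, the posterior probability of state 2 is $q(s,p)=\alpha B_1/w$. This formula extends continuously to $s=0$, although the posterior at the atom $S(t)=0$ is zero.

For $v\in(0,1)$, let $s_v(p)$ be the $v$-quantile of $S(t)$.

**Lemma 4.** *If $p\le p'$, then $0\le s_v(p')-s_v(p)\le\phi(p')-\phi(p)$. Consequently, $g$ is $\preceq$-nonincreasing.*

*Proof.* The quantile is $0$ if $v\le F(0,p)$, is $t$ if $v\ge F(t,p)$, and otherwise solves $F(s,p)=v$. It is continuous in $p$. In the last case its derivative is $A_0/w$, which lies in $(0,1/\kappa(p)]$ by (11). This proves the inequalities.

It follows that $(x,p)\preceq(x',p')$ implies $x+d\,s_v(p)\le x'+d\,s_v(p')$ for all $v$ and $t$. Hence $\mathbb P_p(T_x\le t)\le\mathbb P_{p'}(T_{x'}\le t)$ for all $t$. The claim follows because $\psi$ is nondecreasing. $\square$

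The next lemma gives the same bounds for the second coordinate of the order after updating.

**Lemma 5.** *On the interval of $p$ where $0<s_v(p)<t$, the function $\Theta(p)=s_v(p)+\phi\big(q(s_v(p),p)\big)$ satisfies $0\le\Theta'(p)\le1/\kappa(p)$.*

*Proof.* Put $B=B_0+B_1$ and
$$\Delta=A_0^2-A_{-1}A_1,\qquad J=\beta(B_0^2-B_{-1}B_1)+\alpha(B_1^2-B_0B_2).$$
Log-concavity gives $\Delta,J\ge0$. From (9) and the definition of $B_k$,
$$\partial_sq=\frac{\alpha\beta J}{w^2},\qquad\partial_pq=-\frac{\alpha\beta\Delta}{w^2},\qquad\kappa(q)=\frac{\alpha\beta B}{w}.\tag{12}$$
Since $s_v'=A_0/w$, we obtain
$$\Theta'=\frac{A_0B+A_0J/w-\Delta}{wB}.$$
This is nonnegative, because $B\ge A_0$ and $\Delta\le A_0^2$.

For the upper bound, use $B_{-1}\ge pA_{-1}$ and $B_2\ge(1-p)A_1$ to get
$$B_0^2-B_{-1}B_1\le p^2\Delta+(1-p)A_{-1}B_0,\qquad B_1^2-B_0B_2\le(1-p)^2\Delta+pA_1B_1.$$
Hence $J\le\kappa(p)\Delta+RB$. As $\kappa(p)A_0\le w$, this yields $A_0J/w-\Delta\le A_0RB/w$. Therefore
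$$\kappa(p)\Theta'\le\frac{\kappa(p)A_0}{w}\Big(1+\frac Rw\Big)=1-\frac{R^2}{w^2}\le1.\qquad\square$$

Lemma 5 does not cover the atom at zero, where the posterior jumps. We handle that atom by convexity.

**Proposition 1.** *The function $C$ is $\preceq$-nonincreasing on $[\xi-r_2\delta,\xi)\times[0,1]$.*

*Proof.* A change of time unit leaves $d\,\phi$ unchanged, so take $t=\delta=1$. Write $f=C^+$. Fix $x_*\ge\xi-r_2$, and suppose that $f$ is $\preceq$-nonincreasing on $\{x\ge x_*+r_1\}$. This is trivially true if $x_*+r_1\ge\xi$. By (1), Lemma 4 and downward induction on $x_*$, it suffices to prove that
$$I(x,p)=\int_0^1f\big(z(v;x,p)\big)\,dv$$
is $\preceq$-nonincreasing on $\{x\ge x_*\}$. Here $z(v;x,p)$ is the next state when $S(1)=s_v(p)$. Its degradation level is $x+r_1+d\,s_v(p)$. If $s_v(p)=1$, this level is at least $\xi$, so $f$ vanishes there.

The order $\preceq$ is generated by three moves, which we treat in turn.

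*Move 1: increasing $x$ with $p$ fixed.* The integrand is nonincreasing by the induction hypothesis.

*Move 2: increasing $p$ to $p'$ with $x$ fixed.* If $s_v(p')=1$, then $f(z(v;x,p'))=0$. If $s_v(p)=0$, then $z(v;x,p)=(x+r_1,0)\preceq z(v;x,p')$. In the remaining case, Lemmas 4 and 5 give $z(v;x,p)\preceq z(v;x,p')$. Hence $I(x,p')\le I(x,p)$.

*Move 3: increasing $x$ with $x+d\,\phi(p)$ fixed.* For $0\le u\le a$, define $p_u$ by $\phi(p_u)=\phi(p_0)+u$, and suppose that $x-ad\ge x_*$. Write $z_u(v)=z(v;x-ud,p_u)$. We must show that
$$\int_0^1f(z_a(v))\,dv\ge\int_0^1f(z_0(v))\,dv.\tag{13}$$
By Lemma 4, the degradation level of $z_u(v)$ is nonincreasing in $u$. The atom at zero has mass $m(u)=(1-p_u)e^{-\alpha}$, and $m'(u)=-\kappa(p_u)e^{-\alpha}$.

First let $v>m(0)$, so that $s_v(p_u)>0$ for all $u$. If $s_v(p_a)<1$, Lemmas 4 and 5 give $z_a(v)\preceq z_0(v)$. If $s_v(p_a)=1$, both degradation levels are at least $\xi$. In either case $f(z_a(v))\ge f(z_0(v))$.

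Next let $v=m(u)$ with $0<u<a$, and put $y_u=x+r_1-ud$. We claim that
$$f(z_a(v))\ge f\big(y_u,q(0,p_u)\big).\tag{14}$$
If $s_v(p_a)<1$, then $z_a(v)\preceq z_{u'}(v)$ for $u<u'\le a$. Letting $u'\downarrow u$ gives $z_a(v)\preceq(y_u,q(0,p_u))$, and (14) follows. If $s_v(p_a)=1$, then $y_u\ge\xi$ and both sides vanish.

The function $f_0(u)=f(y_u,0)$ is nondecreasing, and hence differentiable almost everywhere. For small $\epsilon>0$ we have $(y_u,\epsilon)\preceq(y_{u-\phi(\epsilon)},0)$, so
$$f(y_u,\epsilon)\ge f_0(u-\phi(\epsilon)).$$
Now $\phi'(0)=1/\alpha$, and $f(y_u,\cdot)$ is convex by Lemma 1. At every point of differentiability of $f_0$, it follows that
$$f(y_u,q)\ge f_0(u)-q\,f_0'(u)/\alpha\qquad(0\le q\le1).$$
Since $A_1=0$ at $s=0$, equation (11) gives $q(0,p_u)\le\alpha(1-p_u)/\kappa(p_u)=-\alpha\,m(u)/m'(u)$. Also, $z_a(v)=(y_a,0)$ for $v\le m(a)$. Using (14) and substituting $v=m(u)$, we obtain
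$$\int_0^{m(0)}f(z_a(v))\,dv\ \ge\ m(a)f_0(a)-\int_0^a\big(m'f_0+mf_0'\big)\,du\ \ge\ m(0)f_0(0).$$
The last step is integration by parts, together with $\int m\,df_0\ge\int mf_0'\,du$ for nondecreasing $f_0$. Finally, $m(0)f_0(0)=\int_0^{m(0)}f(z_0(v))\,dv$. This proves (13). $\square$

*Proof of Theorem 2.* By Lemma 2, $D$ lies in the strip of Proposition 1, so $D$ is an upper set for $\preceq$. Let $p\le p'$. Since $(x_p,p)\preceq(x_p,p')$, we have $x_{p'}\le x_p$. Next put $y=x_{p'}+d(\phi(p')-\phi(p))$, so that $(x_{p'},p')\preceq(y,p)$. If $y<\xi$, this gives $x_p\le y$, and otherwise that inequality is trivial. Hence (7) holds.

For sharpness, take $t=\delta$. Termwise comparison gives $A_1\le\beta sA_0$ and $A_{-1}\le\alpha(\delta-s)A_0$, so
$$A_0/w\ge1/(\kappa(p)+\alpha\beta\delta).$$
Let $p=1/2$ and $v=F(\delta/2,p)$, and take $p'>p$ with $s_v(p')<\delta$. For small $\delta$, the ratio $(s_v(p')-s_v(p))/(\phi(p')-\phi(p))$ is as close to one as desired.

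Fix such a $\delta$, choose $c_2>c_0$, and prescribe $\gamma\delta=c_2-v(c_2-c_0)$. Let $r_1\to\infty$ with $d$ fixed. Then (A) eventually holds, and for $0<s<\delta$,
$$g(\xi-r_1\delta-sd,\ p)\to(c_2-c_0)\big(F(s,p)-v\big).$$
The same limit holds at $p'$. By Theorem 1, $x_p-x_{p'}\to d\,(s_v(p')-s_v(p))$. $\square$

## Appendix B: Proof of Theorem 3(b)

We use a group of mild states whose degradation rates are nearly equal. Their small differences hardly affect wear, but they still reveal information about the environment. A harsher prior can then make the next inspection more useful, and this can make waiting worthwhile.

Fix $L>2$ and put $\theta=1/(L-1)<1$. Let $Z^\circ$ be an irreducible birth–death chain on $\{1,\dots,n\}$, where $2\le n<\ell$. Choose $0=b_1<\dots<b_n$ and $K>0$, and define
$$W=\int_0^1b_{Z^\circ(u)}\,du,\qquad G_j(t)=\int_0^t\mathbb P_j(Z^\circ(u)=n)\,du,\qquad a_j=1-KG_j(\theta).$$
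For a nonzero vector $\mu\in\mathbb R_+^n$ of total mass $|\mu|$, let
$$\nu_i(A)=\mathbb E_i\big[a_{Z^\circ(1)}\,\mathbb I(W\in A)\big],\qquad\Gamma(\mu)=|\mu|+\sup_A\sum_i\mu_i\nu_i(A),$$
where $A$ ranges over the Borel sets. We regard $\mu$ as a vector in $\mathbb R^\ell$ by appending zeros.

**Lemma 6.** *Suppose that $KG_1(2\theta)>1$ and $\Gamma(\mu)<\Gamma(\mu')$. Then there are an $\ell$-state birth–death instance satisfying (5) with $r_\ell/r_1=L$, and an $\epsilon>0$, such that the beliefs $\pi\propto\mu+\epsilon e_\ell$ and $\pi'\propto\mu'+\epsilon e_\ell$ satisfy $x_\pi<x_{\pi'}$.*

*Proof.* Choose $\rho$ with $\Gamma(\mu)<\rho<\Gamma(\mu')$, so that $\rho>0$. For small $\eta>0$, set
$$\delta=c_0=1,\qquad\gamma=2,\qquad c_2=K/\eta,\qquad\epsilon=\rho\eta/K.$$
Let $r_j=1+\eta b_j$ for $j\le n$ and $r_j=L-(\ell-j)\eta$ for $j>n$. Extend $Z^\circ$ by transitions $j\leftrightarrow j+1$, $n\le j<\ell$, each at rate $\eta$. We call these transitions slow. Note that $-c_2\le g\le1$.

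*Step 1.* Let $k\in\{1,2\}$ with $L-k>1$, let $j\le n$, and let $\xi-x=L-k+O(\eta)$. Starting from $j$, failure within one period requires a slow jump, and two slow jumps have probability $O(\eta^2)$. With exactly one slow jump, at time $u$, the increment is $u+L(1-u)+O(\eta)$. Failure then occurs when $u\le k\theta$, up to an error $O(\eta)$ in $u$. The failure probability is therefore $\eta G_j(k\theta)+O(\eta^2)$, and
$$g(x,e_j)=1-KG_j(k\theta)+O(\eta).\tag{15}$$

*Step 2.* For small $\eta$, we have $g(\xi-L+2,e_1)<0$. If $L>3$, this follows from (15). If $L\le3$, failure within one period is certain, so $g\le2-c_2<0$. The coupling in the proof of Theorem 3(a) gives $g(x,e_i)\le g(x,e_1)$ for all $i$. Hence $\bar x\le\xi-L+2$, and Lemma 3 gives $C=g$ for $x\ge\xi-L+1$.

*Step 3.* Let $x=\xi-L$. By Step 2 and the linearity of $g$,
$$C(x,\pi)=g(x,\pi)+\sup_{A\subseteq[1,L)}\mathbb E_\pi\big[g(x+U,e_{Z(1)})\,\mathbb I(U\in A)\big].\tag{16}$$
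Multiply (16) by $|\mu|+\epsilon$. Failure in the first period occurs exactly when $Z$ starts and stays in state $\ell$. The first term therefore becomes $|\mu|+\epsilon-(c_2-1)\epsilon e^{-\eta}$, which tends to $|\mu|-\rho$.

For the second term, let $E$ be the event that $Z(0)\le n$ and no slow jump occurs in $[0,1]$. On $E$ we can identify $Z$ with $Z^\circ$. Then $U=1+\eta W$, and (15) gives $g(x+U,e_{Z(1)})=a_{Z^\circ(1)}+O(\eta)$. Since $\mathbb P(E^c)=O(\eta)$ and $g\le1$, the upper limit of the second term is at most $\Gamma(\mu)-|\mu|$.

For the lower limit, take $A=1+\eta A^\circ$ with $A^\circ\subseteq[0,b_n]$. A path in $E^c$ with $U\in A$ spends only $O(\eta)$ time above state $n$. This requires two slow jumps, or one slow jump in a final interval of length $O(\eta)$, or a start at $\ell$ followed by a slow jump. These events have probability $O(\eta^2)$, so they contribute $O(c_2\eta^2)=O(\eta)$. The second term thus tends to $\Gamma(\mu)-|\mu|$.

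We conclude that $(|\mu|+\epsilon)\,C(x,\pi)\to\Gamma(\mu)-\rho<0$. The corresponding limit for $\pi'$ is positive. Hence $x_\pi\le\xi-L<x_{\pi'}$ for small $\eta$. $\square$

It remains to find data that satisfy the hypotheses of Lemma 6.

**The usual stochastic order, $\ell\ge3$.** Take $n=2$, $b_2=1$, and both switching rates equal to one. We use the notation of Appendix A with $\alpha=\beta=t=1$.

Since $\mathbb P_1(Z^\circ(u)=2)<\mathbb P_2(Z^\circ(u)=2)$, we have $G_1(\theta)<\min\{G_2(\theta),G_1(2\theta)\}$. Take $K$ slightly below $1/G_1(\theta)$. Then $KG_1(2\theta)>1$ and $a_2<0<a_1$, and $k=a_1/|a_2|$ is as small as we wish. By the occupation-time law,
$$\frac{\Gamma(1-p,p)-1}{|a_2|}=k(1-p)A_0(0)+\int_0^1(kB_0-B_1)^+\,ds.\tag{17}$$
Near $s=0$,
$$A_0=e^{-1}(1+O(s)),\qquad A_1=e^{-1}(s+O(s^2)),\qquad A_2=O(s^2).$$
The smooth ratio $A_1/A_0$ is nondecreasing by (12) and has slope one at zero. For small $k$, the function $kA_0-A_1$ therefore has a single zero $s^*=k+O(k^2)$, where it changes sign.

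The one-sided derivative of (17) with respect to $1-p$, at $p=1$, is
$$kA_0(0)+\int_0^{s^*}\big[k(A_{-1}-A_0)-A_0+A_1\big]\,ds.$$
By (9), $kA_{-1}-A_0=\partial_s(kA_0-A_1)+kA_1-A_2$. The derivative thus equals
$$\int_0^{s^*}\big[A_1-kA_0+kA_1-A_2\big]\,ds=-\frac{k^2}{2e}+O(k^3),$$
which is negative for small $k$. So $\Gamma(1-p,p)<\Gamma(0,1)$ for some $p<1$. Apply Lemma 6 with $\mu=(1-p,p)$ and $\mu'=(0,1)$. The resulting beliefs satisfy $\pi\preceq_{\rm st}\pi'$.

**The likelihood ratio order, $\ell\ge4$.** Take $n=3$ and $(b_1,b_2,b_3)=(0,1,b)$, where $1<b<\min\{2,1/\theta\}$. Give all four transitions of $Z^\circ$ the rate $\lambda$, and set
$$k=\frac1{1+5b/2},\qquad K=\frac{6k}{\lambda^2\theta^3}.$$
As $\lambda\downarrow0$, $G_j(t)\sim\lambda^{3-j}t^{4-j}/(4-j)!$. Hence $KG_1(2\theta)\to8k>1$, and
$$a_1\to\frac{5bk}2,\qquad\lambda a_2\to-\frac{3k}\theta,\qquad\lambda^2a_3\to-\frac{6k}{\theta^2}.$$

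A path with $W<1$ must visit state 1. On $[0,1)$, the leading contributions to $\nu_1$ and $\nu_3$ therefore come from paths that move directly to state 1 and then directly to their final state. Longer paths contribute higher powers of $\lambda$. For a leading path with $m\ge1$ sojourns outside state 1, in states $i_1,\dots,i_m$, the density of $W$ at $s<1$ is
$$(1+O(\lambda))\,\frac{\lambda^ms^{m-1}}{(m-1)!\;b_{i_1}\cdots b_{i_m}}.$$
It follows that $\nu_1\to\omega_1$ and $\lambda^{-2}\nu_3\to\omega_3$ in total variation on $[0,1)$. With $z=s/\theta$, the measure $\omega_1$ has an atom $5bk/2$ at zero and density $-(k/\theta)(3+6z/b)$. The measure $\omega_3$ has density
$$\frac{ks}{b}\Big(\frac{5b}2-\frac{3z}2-\frac{z^2}b\Big),$$
which is positive on $(0,b\theta)$ and negative on $(b\theta,1)$.

Write $\Lambda(\omega)=\sup_{A\subseteq[0,1)}\omega(A)$. By dominated convergence, the right derivative of $\zeta\mapsto\zeta+\Lambda(\omega_3+\zeta\omega_1)$ at zero is
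$$1+\omega_1\big([0,b\theta)\big)=1+k\Big(\frac{5b}2-6b\Big)=k(1-b)<0.$$
Fix $\zeta>0$ with $\zeta+\Lambda(\omega_3+\zeta\omega_1)<\Lambda(\omega_3)$.

Since $a_j\le1$, the positive part of $\nu_1$ has mass at most $\mathbb P_1(W\ge1)=O(\lambda)$ on $[1,\infty)$. Therefore
$$\limsup_{\lambda\downarrow0}\ \lambda^{-2}\big[\Gamma(e_3+\zeta\lambda^2e_1)-\Gamma(e_3)\big]\le\zeta+\Lambda(\omega_3+\zeta\omega_1)-\Lambda(\omega_3)<0.$$
Fix a small $\lambda$, and apply Lemma 6 with $\mu=e_3+\zeta\lambda^2e_1$ and $\mu'=e_3$. The resulting $\pi$ is a mixture of $e_1$ and $\pi'$, so $\pi\preceq_{\rm lr}\pi'$. This completes the proof of Theorem 3(b). $\square$
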